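# The Exact Cost of Real Teachers in Online Region Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transductive Confidence Machine that is told every label immediately makes errors like a biased coin. Ryabko, Vovk and Gammerman gave sufficient conditions under which its limiting frequencies of errors and of uncertain predictions survive when labels are withheld or delayed. We determine how much such a teacher can cost. For errors we prove laws of the iterated logarithm with optimal constants. Revealing only every $m$th label multiplies the worst-case fluctuations by exactly $\sqrt{4m-3}$. With smoothly growing gaps between labels, the worst-case fluctuations are exactly twice those of a predictor that tosses one coin per gap. When the $k$th label arrives at time $\exp(ck/\ln k)$, we express the worst-case error rate through Chernoff information, for an explicit range of $c$. For uncertain predictions we obtain a condition on the teacher that is both necessary and sufficient.

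## Contents

1. Introduction
2. Preliminaries
3. Main Result
4. Remarks on the conditions of the theorem

## 1 Introduction

A region predictor is shown a stream of objects and answers each with a set of labels. It errs when the set misses the true label, and it is uncertain when the set has several elements. Transductive Confidence Machines (TCMs), now usually called smoothed conformal predictors, control errors exactly. If the examples are i.i.d. and each label is disclosed right after the prediction, their errors are independent and have a prescribed probability $\delta$ [12].

Ryabko, Vovk and Gammerman [11] studied teachers who disclose one label, possibly an old one, at each of the trials $n_1<n_2<\cdots$, and nothing at other trials. Their Theorem 1 has two statements. The frequency of errors tends to $\delta$ almost surely if

$$\sum_k \frac{(n_k-n_{k-1})^2}{n_k^2}<\infty, \tag{1}$$

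and the asymptotic frequency of uncertain predictions is unchanged if the gaps $n_k-n_{k-1}$ are eventually constant.

Our Theorem 1 replaces the convergence in the first statement by the exact worst-case size of the deviations, and the hypothesis of the second by a criterion. For a simple example, let every $m$th label be disclosed, with a delay smaller than $m$. The number of errors of any TCM then satisfies

$$\limsup_{n\to\infty}\frac{|\mathrm{Err}_n-\delta n|}{\sqrt{2\delta(1-\delta)\,n\ln\ln n}}\le\sqrt{4m-3}\quad\text{a.s.},$$

and some TCM attains equality. We obtain equally precise results, with arbitrary delays, for teachers as sparse as $n_k\approx\exp(k^{0.99})$, which are far outside (1). At the rate $n_k\approx\exp(ck/\ln k)$ the deviations are of order $n$. There we prove a lower bound on the worst-case error rate for all parameters, and a matching upper bound when $\delta<1/2$ and $c$ does not exceed an explicit threshold.

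The closest related paper is by Nouretdinov and Vovk [9], who showed that the error frequency of every TCM converges to $\delta$ in probability if and only if $n_k/n_{k-1}\to1$. The book [13] presents the results of [9, 11]. It also gives a bound of order $\sqrt{n\ln\ln n}$, without a sharp constant, for labels supplied at a linear rate. Bian and Barber [1] showed that, at a single sample size, the error probability given the training set can be near 1 with probability near $\delta$. Our problem concerns the joint behaviour of these conditional probabilities over many sample sizes. Recent work on intermittent or delayed feedback, such as [3, 14], studies different predictors, which adjust a threshold in response to past errors.

Several ideas in the proofs are borrowed. The comparison with the TCM run on the disclosed examples alone comes from [11]. The combination of a forward and a backward martingale is in the spirit of Lyons and Zheng [8]. Strangeness measures depending on a modular sum over the sample appear in [1]. Our two extremal constructions adapt the tagged particle of Harris [4] and the Poisson functional representation of Li and El Gamal [7].

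## 2 Preliminaries

The examples $z_n=(x_n,y_n)$ are drawn independently from a distribution $P$ on a measurable space $\mathbf X\times\mathbf Y$. Each comes with an independent random number $\tau_n$, uniform on $[0,1]$. We fix a significance level $\delta\in(0,1)$ and put

$$\sigma^2=\delta(1-\delta),\qquad \phi(v)=\sqrt{2\sigma^2v\ln\ln v}.$$

A *strangeness measure* measurably assigns a number to each member of a finite bag (multiset) of examples. The number depends only on the member and the bag. Given $z_1,\dots,z_{n-1}$, an object $x_n$ and a candidate label $y$, let $A_1,\dots,A_n$ be the strangeness values in the bag $z_1,\dots,z_{n-1},(x_n,y)$. The *TCM* $\Gamma$ includes $y$ in its region when

$$\frac{\#\{i:A_i>A_n\}+\tau_n\#\{i:A_i=A_n\}}{n}>\delta. \tag{2}$$

We use the following facts about a TCM that receives every label immediately [12, 13].

- Its region does not depend on the order of the training examples.
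- Its error indicator at trial $n$ is independent of every symmetric function of $z_1,\dots,z_n$.
- Its error indicators are independent Bernoulli variables with mean $\delta$.

The lower and upper limits of its frequency of uncertain predictions are almost surely constant [11, Lemma 1]. The interval between them is denoted by $U(\Gamma,P)$.

For $a\in(\delta,1)$, the *Chernoff information* is

$$C(a)=\max_{0\le\theta\le1}\Big[-\ln\big(a^\theta\delta^{1-\theta}+(1-a)^\theta(1-\delta)^{1-\theta}\big)\Big]. \tag{3}$$

If $B_a^L$ is the law of $L$ independent Bernoulli variables with mean $a$, then Chernoff's theorem [2] gives

$$\sum_{x\in\{0,1\}^L}\min\big(B_a^L(x),B_\delta^L(x)\big)=e^{-LC(a)+o(L)}. \tag{4}$$

We need two other classical results. *Ville's inequality* says that a nonnegative supermartingale starting at 1 ever reaches $e^x$ with probability at most $e^{-x}$. *Kolmogorov's law of the iterated logarithm* [5, 10] concerns independent centred variables $Y_j$ with $B_j=\sum_{i\le j}\mathbb EY_i^2\to\infty$. If the $|Y_j|$ are bounded by constants that are $o(\sqrt{B_j/\ln\ln B_j})$, then $\limsup_j\sum_{i\le j}Y_i/\sqrt{2B_j\ln\ln B_j}=1$ almost surely.

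## 3 Main Result

As in [11], a *learning function* is a deterministic injection $\mathcal L:\{n_1<n_2<\cdots\}\to\mathbb N$ with $\mathcal L(n_k)\le n_k$. The label of example $\mathcal L(n_k)$ is disclosed at the end of trial $n_k$. The *$\mathcal L$-taught* TCM $\Gamma^{\mathcal L}$ applies $\Gamma$ to the current object and the examples disclosed so far. We write $\mathrm{err}_n$ for its error indicator, and $\mathrm{Err}_n$ and $\mathrm{Unc}_n$ for its numbers of errors and uncertain predictions up to trial $n$. The interval between the lower and upper limits of $\mathrm{Unc}_n/n$ is $U(\Gamma^{\mathcal L},P)$.

Put $n_0=0$ and call $G_k=\{n_{k-1}+1,\dots,n_k\}$ the $k$th *gap*. Define

$$w_k=|G_k|,\qquad w_k(n)=|G_k\cap[1,n]|,\qquad V_n=\sum_kw_k(n)^2,\qquad v_k=V_{n_k},$$

and let $D_n=\mathrm{Err}_n-\delta n$. A predictor that errs throughout each gap with probability $\delta$, and otherwise makes no error in it, independently for different gaps, has $\mathbb ED_n^2=\sigma^2V_n$.

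For $\alpha\in(\delta,1)$ put

$$c(\alpha)=\int_\delta^\alpha\frac{C(a)C''(a)}{C'(a)}\,da,\qquad r(\alpha)=\alpha-\frac{C(\alpha)}{C'(\alpha)}.$$

By Lemma 4 below, $c(\cdot)$ is an increasing bijection onto $(0,\infty)$, and $r(\alpha)>\delta$.

For fixed $\delta$ and $\mathcal L$, the *worst-case value* of a random quantity is the smallest constant that bounds it almost surely for all example spaces, all TCMs and all $P$.

**Theorem 1** *Let $\mathcal L$ be a learning function.*

1. *Suppose that*
$$w_k^2\ln\ln v_k=o(v_k). \tag{5}$$
*Then, for every TCM and every $P$,*
$$\limsup_{n\to\infty}\frac{|D_n|}{2\phi(V_n)+\phi(n)}\le1\quad\text{a.s.}$$
*If also $w_k\to\infty$ and $w_{k+1}/w_k\to1$, the worst-case value of $\limsup_n|D_n|/\phi(V_n)$ is $2$, and it is attained.*

2. *Suppose that $w_k=m$ and $\mathcal L(n_k)\in G_k$ for all large $k$. Then the worst-case value of $\limsup_n|D_n|/\phi(n)$ is $\sqrt{4m-3}$, and it is attained.*

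3. *Suppose that $w_k/n_k\sim c(\alpha)/\ln k$. Then the worst-case value of $\limsup_n\mathrm{Err}_n/n$ is at least $r(\alpha)$. It equals $r(\alpha)$ if*
$$2\alpha(1-\alpha)\ln\frac{\alpha(1-\delta)}{\delta(1-\alpha)}\le1-2\alpha. \tag{6}$$

4. *The equality $U(\Gamma^{\mathcal L},P)=U(\Gamma,P)$ holds almost surely for every TCM and every $P$ if and only if*
$$\frac1{n_k}\sum_{i=1}^k\Big|w_i-\frac{n_k}k\Big|\to0. \tag{7}$$

The proof occupies the rest of this section. Let $\zeta_k$ be the example $z_{\mathcal L(n_k)}$, together with its random number. The $\zeta_k$ are i.i.d., and $\mathbb E_k$ will denote expectation given $\zeta_1,\dots,\zeta_k$. For the TCM trained on $\zeta_1,\dots,\zeta_{k-1}$, let

- $b_k$ be the indicator that it errs on $\zeta_k$;
- $p_k=\mathbb E_{k-1}b_k$ be its probability of error on a fresh example;
- $u_k$ be its probability of an uncertain prediction on a fresh example.

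The $b_k$ are independent Bernoulli variables with mean $\delta$. At a trial $n\in G_k$, given all earlier trials, $\Gamma^{\mathcal L}$ errs with probability $p_k$ and is uncertain with probability $u_k$. The strong law for bounded martingale differences therefore gives

$$\mathrm{Err}_n=\sum_kw_k(n)p_k+o(n),\qquad \mathrm{Unc}_n=\sum_kw_k(n)u_k+o(n)\quad\text{a.s.} \tag{8}$$

We begin with the last statement.

### Proof of statement 4

By (8), $U(\Gamma^{\mathcal L},P)$ is the interval between the lower and upper limits of the weighted averages $n_k^{-1}\sum_{i\le k}w_iu_i$. Times inside a gap can be ignored because the weighted average is monotone there. In the same way, $U(\Gamma,P)$ is determined by the plain averages $k^{-1}\sum_{i\le k}u_i$. The two averages differ by at most the expression in (7), which proves sufficiency.

For necessity, we first realise any deterministic sequence $u_k^*\in[0,1]$, up to a constant factor. Let $\mathbf X=[0,1]$ and $\mathbf Y=\{0,1\}$, with $x$ uniform and $y=0$ under $P$. In a bag of size $k$, give $(x,y)$ the strangeness $y\mathbf 1\{x>u_k^*\}$. For label 0, the left side of (2) is $\tau$. For label 1 it is $\tau$ if $x\le u_k^*$, and $\tau/k$ otherwise. Hence $u_k=(1-\delta)u_k^*$ for $k\ge1/\delta$.

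Suppose that (7) fails. Then there are $k_j\to\infty$ such that the sets $E_j=\{i\le k_j:w_i>n_{k_j}/k_j\}$ satisfy

$$\frac{|E_j|}{k_j}\to\lambda,\qquad\frac1{n_{k_j}}\sum_{i\in E_j}w_i\to\lambda'>\lambda.$$

Passing to a subsequence, assume that $n_{k_j}/n_{3k_j}\to\rho$, $k_{j-1}=o(k_j)$ and $n_{3k_{j-1}}=o(n_{k_j})$. For $t\in\{0,\frac12\}$ put

$$u_i^*=t\mathbf 1\{i\in E_j\}\ \text{ for }3k_{j-1}<i\le k_j,\qquad u_i^*=1\ \text{ for }k_j<i\le3k_j.$$

At the indices $3k_j$, the plain and weighted averages of $u^*$ tend to $\frac23+\frac13t\lambda$ and $1-\rho+t\rho\lambda'$, respectively. Between $3k_{j-1}$ and $3k_j$, neither average exceeds the maximum of $\frac12$ and its values at the two ends. So equality of the upper limits forces

$$\tfrac23+\tfrac13t\lambda=1-\rho+t\rho\lambda'.$$

For $t=0$ this gives $\rho=\frac13$, and then for $t=\frac12$ it gives $\lambda=\lambda'$. Thus the intervals differ for at least one of these two TCMs. ∎

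### Upper bounds in statements 1 and 2

Put

$$\Lambda(t)=\ln(1-\delta+\delta e^t)-\delta t\ge0,\qquad h(t)=\frac{e^t-1}{1-\delta+\delta e^t}.$$

As $t\to0$, we have $\Lambda(t)\sim\sigma^2t^2/2$ and $h(t)\sim t$. Since $\ln(1-p+pe^t)$ is concave in $p$, a Bernoulli variable $b$ with any mean $p$ satisfies

$$\mathbb E\exp\big(t(b-\delta)-h(t)(p-\delta)-\Lambda(t)\big)\le1. \tag{9}$$

**Lemma 1** *For $\vartheta\in(0,1)$ and $\varepsilon>0$ there is $\eta>0$ with the following property. If $\lambda_i,\mu_i\in[-\eta,\eta]$ are constants with $\lambda_i\mu_i\ge0$, then for all $K$ and $x$, with probability at least $1-2e^{-x}$,*

$$\max_{k\le K}\sum_{i\le k}\big(\lambda_i(p_i-\delta)+\mu_i(b_i-\delta)\big)<x+\frac{(1+\varepsilon)\sigma^2}2\sum_{i\le K}\Big(\frac{\lambda_i^2}\vartheta+\frac{(\lambda_i+\mu_i)^2}{1-\vartheta}\Big).$$

**Proof** Define $t_i$ and $t_i'$ by $h(t_i)=-\lambda_i/\vartheta$ and $\vartheta t_i+(1-\vartheta)t_i'=\mu_i$. Put

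$$M_k=\sum_{i\le k}\big(t_i(b_i-\delta)-h(t_i)(p_i-\delta)-\Lambda(t_i)\big),\qquad M_k'=\sum_{i\le k}\big(t_i'(b_i-\delta)-\Lambda(t_i')\big).$$

By (9), $e^{M_k}$ is a supermartingale in the filtration of the $\zeta_k$. The process $e^{M_k'}$ is a martingale in the filtration of the $b_k$. By Ville's inequality, both $M_k$ and $M_k'$ stay below $x$ with probability at least $1-2e^{-x}$. The sum to be bounded equals

$$\vartheta M_k+(1-\vartheta)M_k'+\sum_{i\le k}\big(\vartheta\Lambda(t_i)+(1-\vartheta)\Lambda(t_i')\big).$$

As $\eta\to0$, uniformly in $i$, we have $t_i=-(1+o(1))\lambda_i/\vartheta$. Because $\lambda_i\mu_i\ge0$, also $t_i'=(1+o(1))(\lambda_i+\mu_i)/(1-\vartheta)$. The expansion of $\Lambda$ finishes the proof. ∎

*Statement 1.* Let $S_k=\sum_{i\le k}w_i(p_i-\delta)$, and fix $\rho>1$ and $\varepsilon>0$. Apply Lemma 1 with

$$\vartheta=\tfrac12,\quad K=\max\{k:v_k\le\rho^j\},\quad\lambda_i=\pm w_i\sqrt{\frac{\ln j}{2\sigma^2\rho^j}},\quad\mu_i=0,\quad x=(1+\varepsilon)\ln j.$$

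Condition (5) ensures that $\max_{i\le K}|\lambda_i|\to0$ as $j\to\infty$. By the Borel–Cantelli lemma, almost surely for all large $j$,

$$\max_{k\le K}|S_k|\le2(1+\varepsilon)\sqrt{2\sigma^2\rho^j\ln j}.$$

Letting $\varepsilon\downarrow0$ and $\rho\downarrow1$ gives $|S_k|\le(2+o(1))\phi(v_k)$.

Next, (9) applied trial by trial shows that $\exp(sD_{n_k}-h(s)S_k-n_k\Lambda(s))$ is a supermartingale. Apply Ville's inequality with $s=\pm\sqrt{2\ln j/(\sigma^2\rho^j)}$ and the same $x$, and consider $\rho^{j-1}<n_k\le\rho^j$. The same limiting argument gives

$$|D_{n_k}|\le(1+o(1))\big(|S_k|+\phi(n_k)\big)\quad\text{a.s.}$$

Finally, for $n\in G_k$ we have $|D_n-D_{n_{k-1}}|\le w_k=o(\phi(v_{k-1}))$. This proves the inequality in statement 1. If $w_k\to\infty$, then $n=o(V_n)$, so the term $\phi(n)$ is negligible.

*Statement 2.* For $m=1$ this is the classical law for the $b_k$. Let $m\ge2$, and let the hypotheses hold from $k_0$ on. Each gap $G_i$ with $i\ge k_0$ consists of the trial $\mathcal L(n_i)$, whose error indicator is $b_i$, and a set $G_i'$ of $m-1$ trials whose labels are never disclosed. Given the whole sequence $\zeta_1,\zeta_2,\dots$, the errors at all these undisclosed trials are independent, with mean $p_i$ in $G_i'$.

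We have $s(D_{n_k}-D_{n_{k_0-1}})=T_k+T_k'$, where

$$T_k=\sum_{i=k_0}^k\big((m-1)h(s)(p_i-\delta)+s(b_i-\delta)\big),$$

$$T_k'=\sum_{i=k_0}^k\sum_{n\in G_i'}\big(s(\mathrm{err}_n-\delta)-h(s)(p_i-\delta)\big).$$

Put

$$Z=\max_{k\le K}T_k-\tfrac12(1+\varepsilon)\sigma^2s^2(2m-1)^2K,\qquad Z'=\max_{k\le K}T_k'-\tfrac12(1+\varepsilon)\sigma^2s^2(m-1)K.$$

For small $s$, Lemma 1 with $\vartheta=(m-1)/(2m-1)$ gives $\mathbb P(Z\ge x)\le2e^{-x}$. Inequality (9) and Ville's inequality give $\mathbb P(Z'\ge x\mid\zeta_1,\zeta_2,\dots)\le e^{-x}$. Since $Z$ is a function of the $\zeta_i$, for $x\ge0$ we obtain

$$\mathbb P(Z+Z'\ge x)\le\mathbb E\min(1,e^{Z-x})=\int_{-\infty}^xe^{y-x}\,\mathbb P(Z\ge y)\,dy\le(1+2x)e^{-x}.$$

Note that $(2m-1)^2+(m-1)=m(4m-3)$. Take $K=\lfloor\rho^j\rfloor$, $B=m(4m-3)K$, $s=\pm\sqrt{2\ln j/(\sigma^2B)}$ and $x=(1+\varepsilon)\ln j$. Almost surely, for large $j$,

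$$\max_{k\le K}|D_{n_k}|\le(1+\varepsilon)\sqrt{2\sigma^2B\ln j}+O(1).$$

Since $n_k\sim mk$, letting $\varepsilon\downarrow0$ and $\rho\downarrow1$ gives the bound $\sqrt{4m-3}$. ∎

### Lower bounds in statements 1 and 2

Consider the identity $p_i-\delta=(b_i-\delta)-(b_i-p_i)$. To attain the upper bounds, we need the sums of $b_i-\delta$ and of $b_i-p_i$ to be almost opposite. We shall arrange this while every individual $p_i$ stays close to $\delta$. All strangeness measures constructed from now on ignore the labels, which may be taken constant.

**Lemma 2** *Let a strangeness measure take values in $\{0,1\}$. In the bag $\zeta_1,\dots,\zeta_k$, let $\xi_k$ be the strangeness of $\zeta_k$ and $f_k$ the fraction of values equal to 1. Put $\pi_k=\mathbb E_{k-1}\xi_k$. If $f_k\to\delta$ in probability, then $b_k-\xi_k\to0$ and $p_k-\pi_k\to0$ in $L^2$.*

**Proof** For the true label, the left side of (2) is $\tau f_k$ if $\xi_k=1$, and $f_k+\tau(1-f_k)$ if $\xi_k=0$. Hence $\mathbb P(b_k\ne\xi_k)\to0$. Conditional expectation is a contraction in $L^2$. ∎

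**Lemma 3** *For every $\varepsilon>0$ there are an integer $L$, a distribution and a strangeness measure such that, for all large $k$ and $I=\{k+1,\dots,k+L\}$,*

$$\max_{i\in I}\|p_i-\delta\|_2\le\varepsilon,\qquad\Big\|\sum_{i\in I}\big((p_i-\delta)+2(b_i-p_i)\big)\Big\|_2\le\varepsilon\sqrt L.$$

**Proof** We first build a function on $\mathbb R^d$ that locally follows one coordinate but globally follows the mean $\bar s$ of the coordinates. Let

$$F_0(\mathbf s)=\min\Big\{t\in\mathbb R:\sum_{j=1}^d\lfloor t-s_j\rfloor\ge0\Big\}.$$

This function is nondecreasing in each coordinate and satisfies $F_0(\mathbf s+t\mathbf 1)=F_0(\mathbf s)+t$, so it is Lipschitz. Writing $\mathbf e_j$ for the basis vectors, we also have

$$\bar s\le F_0(\mathbf s)\le\bar s+1,\qquad F_0(\mathbf s+d\,\mathbf e_j)=F_0(\mathbf s)+1.$$

The sum of floors jumps at $t=F_0(\mathbf s)$, so $F_0(\mathbf s)-s_j\in\mathbb Z$ for some $j$. Off the hyperplanes $s_i-s_j\in\mathbb Z$ ($i\ne j$), this $j$ is unique and locally constant, and $\nabla F_0=\mathbf e_j$.

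Let $F_1$ be the convolution of $F_0$ with a smooth probability density supported near the origin. Then $\nabla F_1$ is a probability vector and has period $d$ in every coordinate. It is a basis vector except near the hyperplanes. Choose the support so small that $|F_1(\mathbf s)-\bar s|\le2$ and the mean of $1-|\nabla F_1|^2$ over $[0,d]^d$ is less than $1/d$. For a large integer $R$, put

$$F(\mathbf s)=RF_1(\mathbf s/R),\qquad g=\nabla F.$$

The second derivatives of $F$ are $O(R^{-1})$ and the third derivatives are $O(R^{-2})$. Implied constants may depend on $d$ and $F_1$.

An object is a pair $(\boldsymbol\beta,\omega)$, where $\boldsymbol\beta$ consists of $d$ independent Bernoulli bits with mean $\delta$ and $\omega$ is an independent uniform variable. Consider a bag whose bit vectors sum to $\mathbf s$. Each member uses its own $\omega$ to draw a coordinate from the distribution $g(\mathbf s)$, by the quantile transform. Its strangeness is its bit in that coordinate.

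By periodicity, $g$ takes finitely many values on $\mathbb Z^d$. So the strangeness is always one of finitely many fixed functions of the object, each with mean $\delta$. The law of large numbers gives $f_k\to\delta$. By Lemma 2, it suffices to prove the two bounds with $\xi_i,\pi_i,\varepsilon/2$ in place of $b_i,p_i,\varepsilon$.

Let $\boldsymbol\beta_i$ be the bit vector of $\zeta_i$, and put $\mathbf s_i=\boldsymbol\beta_1+\dots+\boldsymbol\beta_i$ and $\Delta_i=F(\mathbf s_i)-F(\mathbf s_{i-1})$. Then

$$\pi_i=\mathbb E_{i-1}[g(\mathbf s_i)\cdot\boldsymbol\beta_i],\qquad\delta=\mathbb E_{i-1}[g(\mathbf s_{i-1})\cdot\boldsymbol\beta_i].$$

Subtracting gives $\pi_i-\delta=O(R^{-1})$, which yields the first bound. Adding and using the trapezoid rule gives $\pi_i+\delta=2\mathbb E_{i-1}\Delta_i+O(R^{-2})$. Consequently,

$$(\pi_i-\delta)+2(\xi_i-\pi_i)=2\big[(\xi_i-\Delta_i)-\mathbb E_{i-1}(\xi_i-\Delta_i)\big]+2(\Delta_i-\delta)+O(R^{-2}). \tag{10}$$

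Given the bit vectors, $\xi_i$ has mean $g(\mathbf s_i)\cdot\boldsymbol\beta_i=\Delta_i+O(R^{-1})$. Its conditional variance is at most $1-|g(\mathbf s_i)|^2$, the probability that two independent draws select different coordinates.

Modulo $dR$, the coordinates of $\mathbf s_i$ are independent irreducible aperiodic walks on a cycle, so their joint law tends to the uniform one. Thus $\mathbb E(1-|g(\mathbf s_i)|^2)$ tends to a Riemann sum for the mean of $1-|\nabla F_1|^2$. For large $R$, and then all large $i$, we get

$$\|\xi_i-\Delta_i\|_2\le d^{-1/2}+O(R^{-1}).$$

Now sum (10) over $I$. The terms in square brackets are orthogonal martingale differences. The terms $\Delta_i-\delta$ telescope to within $4R$ of $\bar s_{k+L}-\bar s_k-\delta L$, whose variance is $\sigma^2L/d$. The $L^2$ norm of the sum is therefore at most

$$4\sqrt{L/d}+O\big(\sqrt L/R+R+L/R^2\big).$$

For $L=R^3$ this is $\sqrt L\,\big(4d^{-1/2}+O(R^{-1/2})\big)$. Choose first $d$ and then $R$ large. ∎

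We combine such constructions by *splicing*. Let $I_1,I_2,\dots$ be disjoint blocks of consecutive integers, each with its own object distribution and strangeness measure. Take objects with independent components, one for each block. In a bag whose size lies in $I_j$, apply the $j$th measure to the $j$th components. For other sizes use constant strangeness.

Splicing preserves the law of the construction within each block. The families $(p_i,\mathrm{err}_n:i\in I_j,\ n\in G_i)$ are independent for different $j$, since they involve different components and different random numbers.

Assume now that (5) holds and that $w_{k+1}/w_k\to1$, with arbitrary delays. We construct a TCM for which

$$\limsup_{k\to\infty}\frac{D_{n_k}}{\phi(4v_k-3n_k)}\ge1\quad\text{a.s.} \tag{11}$$

This gives both lower bounds. Indeed, $4v_k-3n_k\sim4v_k$ if $w_k\to\infty$, and $4v_k-3n_k\sim(4m-3)n_k$ if $w_k=m$ eventually.

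For $l=1,2,\dots$, let $L_l$ be given by Lemma 3 with $\varepsilon=1/l$. Choose $k_1<k_2<\cdots$ so that, whenever $k\ge k_l$ and $I=\{k+1,\dots,k+L_l\}$, the conclusion of that lemma holds and

$$\max_{i\in I}\Big|\frac{w_i}{w_{k+1}}-1\Big|\le\frac1{lL_l},\qquad\sum_{i\in I}w_i\le\frac1l\sqrt{\frac{v_k}{\ln\ln v_k}}. \tag{12}$$

Lay down consecutive blocks after $k_1$. For the block starting at $k+1$, use the construction with the largest $l$ such that $k_l\le k$. Splice these constructions.

For one block $I$, of length $L$ and with first gap length $w$, put

$$Y=\sum_{i\in I}\sum_{n\in G_i}(\mathrm{err}_n-\delta),\qquad H=\sum_{i\in I}\sum_{n\in G_i}(\mathrm{err}_n-p_i),\qquad M=\sum_{i\in I}(b_i-p_i).$$

As the block moves to infinity, Lemma 3 and (12) give

$$\|Y-(H-2wM)\|_2=o(w\sqrt L).$$

Each of $H$ and $M$ is a sum of martingale differences with variances $\mathbb Ep_i(1-p_i)=\sigma^2-\|p_i-\delta\|_2^2$. Hence $\mathbb EH^2\sim\sigma^2wL$ and $\mathbb EM^2\sim\sigma^2L$.

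We claim that, for $n\in G_i$, the variables $\mathrm{err}_n-p_i$ and $b_{i'}-p_{i'}$ are orthogonal unless $n=\mathcal L(n_{i'})$. If example $n$ is not among the first $i'$ disclosed examples, integrate over that example and its random number. If it is among the first $i'-1$, then $\mathrm{err}_n-p_i$ is a function of $\zeta_1,\dots,\zeta_{i'-1}$, and we integrate over $\zeta_{i'}$.

At most $L$ pairs remain, so $\mathbb E(HM)\le\sigma^2L$. Using $4w^2-3w\ge w^2$, we conclude that

$$\mathbb EY^2\ge(1-o(1))\,\sigma^2\sum_{i\in I}(4w_i^2-3w_i).$$

The block sums $Y$ are independent and centred. Their total variance up to a block end $k$ is at least $(1-o(1))\sigma^2(4v_k-3n_k)$, and $4v_k-3n_k\ge v_k$. The second inequality in (12) thus verifies the hypothesis of Kolmogorov's law, and (11) follows. ∎

### Upper bound in statement 3

Write $\operatorname{logit}a=\ln(a/(1-a))$ and $\gamma=\gamma(a)=\operatorname{logit}a-\operatorname{logit}\delta$. Let $\theta=\theta(a)$ be the maximiser in (3), and put

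$$\Psi_a(p)=-\theta\ln\big(1-p+pe^{-(1-\theta)\gamma}\big)-(1-\theta)\ln\big(1-\delta+\delta e^{\theta\gamma}\big).$$

**Lemma 4** *On $(\delta,1)$ the function $C$ is smooth, $C''>0$, $C(\delta+)=C'(\delta+)=0$ and $C'(1-)=\infty$. The function $c(\cdot)$ is an increasing bijection onto $(0,\infty)$. For $p\in[0,1]$,*

$$\Psi_a(p)\ge C(a)+C'(a)(p-a). \tag{13}$$

*Under (6), $\theta(a)$ is nondecreasing on $(\delta,\alpha]$.*

**Proof** Define $\beta(s)$ by $\operatorname{logit}\beta(s)=\operatorname{logit}\delta+s\gamma$. The expression maximised in (3) equals $\gamma\big(\theta\int_0^1\beta-\int_0^\theta\beta\big)$. So the maximiser is the unique solution in $(0,1)$ of

$$\beta(\theta)=\int_0^1\beta(s)\,ds=1-\frac{\ln(a/\delta)}\gamma. \tag{14}$$

In particular, $\theta$ and $C$ are smooth. Hölder's inequality gives

$$\Psi_a(p)\le-\ln\big(p^\theta\delta^{1-\theta}+(1-p)^\theta(1-\delta)^{1-\theta}\big),$$

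with equality at $p=a$. Hence $\Psi_a$ touches $C$ from below at $a$. Since $\Psi_a''>0$, we obtain (13), the inequality $C''(a)>0$, and

$$C'(a)=\Psi_a'(a)=\frac{\theta\,(a-\beta(\theta))}{a(1-a)}.$$

Both $C$ and $C'$ tend to 0 as $a\downarrow\delta$. As $a\uparrow1$, (14) shows that $1-\beta(\theta)$ is of order $1/\gamma$ and that $\theta\gamma\to\infty$, whereas $1-a=O(e^{-\gamma})$. Thus $C'(a)\to\infty$. Convexity gives $C/C'\le a-\delta\le1$, so $c(\alpha)\le C'(\alpha)$. It follows that $c(\alpha)=\int_\delta^\alpha C\,d\ln C'$ increases continuously from 0 to $\infty$.

For the last assertion, let $\chi(y)=y(1-y)(\operatorname{logit}y-\operatorname{logit}\delta)$. Differentiating the first equality in (14) with respect to $\gamma$ and multiplying by $\gamma$ gives

$$\gamma^2\beta(\theta)(1-\beta(\theta))\frac{d\theta}{d\gamma}=\int_0^1\chi(\beta(s))\,ds-\chi(\beta(\theta)).$$

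The function $\chi''(y)=\frac{1-2y}{y(1-y)}-2(\operatorname{logit}y-\operatorname{logit}\delta)$ is decreasing, and (6) says that $\chi''(\alpha)\ge0$. So $\chi$ is convex on $[\delta,\alpha]$. Jensen's inequality and (14) give $d\theta/d\gamma\ge0$. ∎

**Lemma 5** *Let $I$ be a finite block of integers, and let $a_i\in(\delta,1)$ be such that $\theta(a_i)$ is nondecreasing in $i\in I$. Then every TCM satisfies*

$$\mathbb E\exp\sum_{i\in I}\big(C(a_i)+C'(a_i)(p_i-a_i)\big)\le1.$$

**Proof** Let $f\ge0$ be a bounded symmetric function of the first $i$ disclosed examples, not involving their random numbers. Fix $a$ and put $q=1/(1-\theta(a))$. Write $f$ as the product of $fe^{\theta(1-\theta)\gamma b_i}$ and $e^{-\theta(1-\theta)\gamma b_i}$. The conditional Hölder inequality gives

$$\mathbb E_{i-1}f\le\big(\mathbb E_{i-1}[f^qe^{\theta\gamma b_i}]\big)^{1/q}\big(1-p_i+p_ie^{-(1-\theta)\gamma}\big)^\theta.$$

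Since $b_i$ is independent of $f$, we have $\mathbb E[f^qe^{\theta\gamma b_i}]=(1-\delta+\delta e^{\theta\gamma})\,\mathbb Ef^q$. Therefore

$$\big\|e^{\Psi_a(p_i)}\,\mathbb E_{i-1}f\big\|_q\le\|f\|_q. \tag{15}$$

Set $f^{(\max I)}=1$ and, going backwards, $f^{(i-1)}=e^{\Psi_{a_i}(p_i)}\mathbb E_{i-1}f^{(i)}$. Each $f^{(i)}$ is a symmetric function of the required kind. The exponents $q_i=1/(1-\theta(a_i))$ are nondecreasing, so (15) and monotonicity of norms give $\|f^{(i-1)}\|_{q_i}\le1$ by backward induction. The last function constructed has expectation $\mathbb E\exp\sum_{i\in I}\Psi_{a_i}(p_i)$. Now use (13). ∎

Write $c=c(\alpha)$ and $\kappa=C'(\alpha)$. Define a decreasing function $a:[0,\infty)\to(\delta,\alpha]$ by $C'(a(t))=\kappa e^{-t}$. A change of variable gives

$$\int_0^\infty C(a(t))\,dt=c,\qquad\int_0^\infty e^{-t}a(t)\,dt=\frac1\kappa\int_\delta^\alpha yC''(y)\,dy=r(\alpha). \tag{16}$$

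Put $\nu=\nu_k=(\ln k)/c$ and fix $T>0$. The hypothesis of statement 3 implies that, uniformly for $0\le k-i\le T\nu$,

$$\frac{w_i}{n_k}=(1+o(1))\,\frac1\nu\,e^{-(k-i)/\nu}. \tag{17}$$

The earlier gaps have total relative weight $e^{-T}+o(1)$. By (8), the upper limit of $\mathrm{Err}_n/n$ is almost surely that of $\bar p_k=n_k^{-1}\sum_{i\le k}w_ip_i$.

Assume (6). Lemma 5 then applies to $a_i=a((k-i)/\nu)$ for $0\le k-i\le T\nu$. By Markov's inequality and the Borel–Cantelli lemma, almost surely for all large $k$,

$$\sum_{0\le k-i\le T\nu}\Big(C(a_i)+\kappa e^{-(k-i)/\nu}(p_i-a_i)\Big)\le(1+\varepsilon)\ln k.$$

Dividing by $\kappa\nu$ and using (17), we obtain

$$\limsup_k\bar p_k\le e^{-T}+\int_0^Te^{-t}a(t)\,dt+\frac1\kappa\Big((1+\varepsilon)c-\int_0^TC(a(t))\,dt\Big).$$

By (16), the right side tends to $r(\alpha)$ as $T\to\infty$ and $\varepsilon\downarrow0$. ∎

### Lower bound in statement 3

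The extremal TCM overfits. Among infinitely many features that equal 1 with probability $a$, it selects one that looks, on the sample, as if this probability were $\delta$.

**Lemma 6** *Let $a\in(\delta,1)$ and $\varepsilon>0$. For every sufficiently large $L$, and then every sufficiently large $k$, there are a distribution and a strangeness measure such that*

$$\mathbb P\big(p_i\ge a-\varepsilon\text{ for all }k<i\le k+L\big)\ge e^{-L(C(a)+\varepsilon)}.$$

**Proof** An object is an infinite sequence $(x^1,x^2,\dots)$ of independent Bernoulli features with mean $a$. Put $\ell(1)=\delta/a$ and $\ell(0)=(1-\delta)/(1-a)$. Then $\mathbb E\ell(x^j)=1$ and $\ell(0)/\ell(1)=e^\gamma$.

Let $t_1<t_2<\cdots$ be a unit-rate Poisson process independent of the data. For now it is a random parameter of the strangeness measure, and $p_i$ and $\pi_i$ are computed conditionally on it. The *cost* of feature $j$ in a bag is $t_j/\prod_x\ell(x^j)$, where $x$ runs over the objects in the bag. The *leader* is the feature of smallest cost, with ties resolved by index. It exists because $t_j\to\infty$. The strangeness of an example is its value of the leading feature.

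Consider a bag of size $i$, and mark each feature by its column of $i$ values. By the marking and mapping theorems [6, Chapter 5], the pairs (cost, column) form a Poisson process with intensity $ds\otimes B_\delta^i$. The leader's column therefore has law $B_\delta^i$. So $f_i\to\delta$ in probability, and the proof of Lemma 2 gives $p_i-\pi_i\to0$ in probability.

Call a bag *safe* if all other costs exceed $e^\gamma$ times the leader's cost. No added example can change the leader of a safe bag. Hence $\pi_i=a$ whenever the bag $\zeta_1,\dots,\zeta_{i-1}$ is safe. Let $\mathcal E$ be the event that the bags of sizes $k,\dots,k+L-1$ are all safe and have the same leader.

At size $k$ the costs form a unit-rate Poisson process. A feature of cost $s$ will have cost $s/Q_j$ at size $k+j$, where $Q_0=1$ and $Q_j$ is the product of its next $j$ values of $\ell$. The paths $Q$ are independent marks. Put $Q_*=\min_{0\le j<L}Q_j$. A competitor $(s',Q')$ can prevent $(s,Q)$ from being a safe leader throughout only if

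$$s'\le\frac{e^\gamma s}{Q_*}\sum_{0\le j<L}Q_j'.$$

For fixed $(s,Q)$, the number of such competitors is Poisson with mean $e^\gamma sL/Q_*$. At most one feature is a safe leader throughout, so the Mecke equation [6, Theorem 4.1] gives

$$\mathbb P(\mathcal E)\ge\mathbb E\int_0^\infty\exp\big(-e^\gamma sL/Q_*\big)\,ds=\frac{e^{-\gamma}}L\,\mathbb EQ_*.$$

Rotate the $L$ factors of $Q_L$ cyclically so that they start just after a position where $Q_*$ is attained. All partial products are then at least $\min(1,Q_L)$. Each of the $L$ fixed rotations preserves the law of the factors, so

$$L\,\mathbb EQ_*\ge\mathbb E\min(1,Q_L).$$

The right side is the sum in (4). Thus $\mathbb P(\mathcal E)\ge2e^{-L(C(a)+\varepsilon)}$ for large $L$, uniformly in $k$. Since $p_i-\pi_i\to0$ in probability, the required inequality holds for large $k$ on average over $(t_j)$. Fix a realisation of $(t_j)$ for which it holds. ∎

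Fix $T$. By (16), every sufficiently small $\varepsilon>0$ satisfies

$$c':=\int_0^TC(a(t))\,dt+\varepsilon T<c.$$

Choose a step function $\tilde a$ on $[0,T]$ with finitely many values, all greater than $\delta$, such that $a(t)-\varepsilon\le\tilde a(t)\le a(t)$. Choose one $L$ that works in Lemma 6 for all these values.

Divide the large integers into consecutive windows, where the window starting at $k+1$ consists of $\lfloor T\nu_k/L\rfloor$ blocks of length $L$. Number its blocks $j=0,1,\dots$ from the end. In block $j$ use Lemma 6 with parameter $\tilde a(jL/\nu_k)$, and splice all these constructions.

Call a window *successful* if the event of Lemma 6 occurs in each of its blocks. Successes of different windows are independent. The window starting at $k+1$ succeeds with probability at least

$$\exp\big(-(c'+o(1))\nu_k\big)=k^{-c'/c+o(1)}.$$

Windows have length $O(\ln k)$, so these probabilities have an infinite sum. By the second Borel–Cantelli lemma, infinitely many windows succeed almost surely. Applying (17) at their ends gives

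$$\limsup_k\bar p_k\ge\int_0^Te^{-t}a(t)\,dt-2\varepsilon\quad\text{a.s.}$$

By (16), the right side can be made arbitrarily close to $r(\alpha)$. This completes the proof of Theorem 1. ∎

## 4 Remarks on the conditions of the theorem

Condition (5) implies calibration. Indeed, $v_k\le n_k\max_{i\le k}w_i$, so (5) gives $\phi(v_k)=o(n_k)$. For example, let $n_k=\lfloor\exp(k^\beta)\rfloor$ for large $k$, where $0<\beta<1$. All hypotheses of statement 1 hold, and $V_n\sim\frac\beta2n^2(\ln n)^{1-1/\beta}$. The exact worst-case envelope of $|\mathrm{Err}_n/n-\delta|$ is therefore

$$2\sigma\sqrt{\beta\,(\ln n)^{1-1/\beta}\ln\ln n}.$$

Condition (1) covers only $\beta<1/2$ and gives no rate. For $n_k\approx\exp\sqrt k$, the case left undecided in [11], the envelope is $\sigma\sqrt{2\ln\ln n/\ln n}$.

Irregular gaps can satisfy (1) without satisfying (5), but the quantity $V_n$ controls this case too. For every teacher,

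$$D_n=\sum_kw_k(n)(b_k-\delta)-\sum_kw_k(n)(b_k-p_k)+\Big(\mathrm{Err}_n-\sum_kw_k(n)p_k\Big),$$

and orthogonality within each of the three terms gives $\|D_n\|_2\le\sigma(2\sqrt{V_n}+\sqrt n)$. Under (1), the series $\sum V_n/n^2$ converges along $n=\lceil\rho^j\rceil$ for every $\rho>1$. Hence $D_n/n\to0$ almost surely along these sequences. Since $|D_{n+1}-D_n|\le1$, we recover the calibration statement of [11].

Statement 3 applies to $n_k=\lfloor\exp(ck/\ln k)\rfloor$. For each $\delta<1/2$, condition (6) holds on a nonempty interval $0<c\le c_0(\delta)$. With $\delta=0.05$ it allows $\alpha=0.2$, for which the worst-case error rate is $r(\alpha)\approx0.106$, about twice the nominal level.

Condition (7) measures the evenness of the gaps. It holds for $n_k=\lfloor k\ln k\rfloor$, because then $\sum_{i\le k}|w_i-n_k/k|=O(k)$. So a vanishing fraction of the labels can preserve the asymptotic uncertainty of every TCM. It fails for $n_k=\lfloor3k/2\rfloor$, although that teacher discloses two labels out of three.

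We have not determined the exact value in statement 3 when (6) fails, or the exact constant in statement 1 for irregular gaps. For constant gaps $m$ with delays longer than statement 2 allows, statement 1 and (11) place the worst-case value of $\limsup_n|D_n|/\phi(n)$ between $\sqrt{4m-3}$ and $2\sqrt m+1$.
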